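# The Complexity of Incremental Estimation of the Extremal Eigenvalues and Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rows of an $n\times n$ Cholesky factor, fixed in advance, are revealed one at a time. After each row we must estimate the condition number of the current matrix. We study the total cost of this task for randomized algorithms in exact real arithmetic, with no a priori bound on the condition number. Using the Lanczos algorithm and ordinary matrix operations, we guarantee the factor $4+\varepsilon$ at cost $O(n^{5/2}\ln n)$, and every fixed factor greater than one at subcubic cost. For factors $n^{a+o(1)}$ that tend to infinity, with $0\le a\le 1/2$, we prove that the minimal cost is $n^{e+o(1)}$, where $e=\omega(\mu)=3-\mu-2a$ and $\omega(\mu)$ is the exponent of multiplying an $n\times n$ by an $n\times n^\mu$ matrix. We also prove that relative error $\varepsilon$ requires at least order $\min\{n^2/\varepsilon^2,n^3\}$ operations. The lower bounds hold for all computation trees with arithmetic operations, square roots and comparisons, and use no unproved hypothesis.

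## 1 Introduction

Let $L$ be an $n\times n$ lower triangular matrix with positive diagonal, let $L_k$ be its leading $k\times k$ block, and let $A_k=L_kL_k^T$. We want numbers $\kappa_k$ such that

$$\kappa_k\le \operatorname{cond}A_k\le\alpha\,\kappa_k,\qquad \operatorname{cond}A_k=\frac{\lambda_{\max}(A_k)}{\lambda_{\min}(A_k)}. \tag{1}$$

For a single matrix, a random start gives a cheap answer. Dixon [11] showed this for the power and inverse power methods, and Kuczyński and Woźniakowski [15], [16] analyzed the Lanczos algorithm. Since the factor is available, their bounds give (1) for one $k$ and any fixed $\alpha>1$, with high probability, in $O(n^2\ln n)$ operations.

In rank detection and in recursive computations the factor grows, and $\kappa_k$ is needed before row $k+1$ is known. This is *incremental condition estimation*, introduced by Bischof [5]; see also [12] and [13]. Bischof's estimator spends $O(n)$ operations per row but has no guaranteed factor $\alpha$. Repeating the Lanczos algorithm after each row gives a guarantee at total cost $O(n^3\ln n)$. We know of no earlier method that guarantees a constant factor at cost $o(n^3)$. The dynamic power method of [1] treats a largest eigenvalue that decreases, whereas here both $\lambda_{\max}(A_k)$ and $1/\lambda_{\min}(A_k)$ increase. We ask what a guarantee really costs.

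In Section 2 we approximate both extremal eigenvalues within the factor $(1+\varepsilon)K/(K-1)$ at total cost $O(n^{3-1/K}\ln n)$, for any fixed integer $K\ge2$ and $\varepsilon>0$. In Section 3 we give a faster algorithm for larger factors, based on rectangular matrix multiplication.

In Section 4 we prove lower bounds for algorithms that may read, store and combine all the entries received. In Section 5 we show that the bounds meet. If $\alpha\to\infty$ and $\alpha=n^{a+o(1)}$ with $0\le a\le1/2$, the minimal cost is

$$n^{e(a)+o(1)},\qquad e(a)=\omega(\mu)=3-\mu-2a,$$

where the last equation determines $\mu$. If the exponent $\omega$ of square matrix multiplication exceeds 2, then $2<e(0)<\omega$. In that case incremental estimation is polynomially harder than a single estimate, and polynomially easier than inverting $L$. All results concern exact arithmetic and a matrix that does not depend on the algorithm's random numbers. The lower bounds use arbitrarily ill-conditioned matrices.

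The closest earlier lower bound is due to Demmel, Diament and Malajovich [10]. Under technical assumptions, they reduce testing whether a matrix product is zero to guaranteed condition estimation for one triangular matrix. That test is easy for randomized algorithms. Exponents defined by a similar balance occur for dynamic matrix inversion [6], where the lower bounds rest on conjectures.

We use several known ideas. Splitting a growing set into static pieces goes back to [3]. Two-sided sketches and spiked Gaussian matrices are used for norm estimation in [17], and the rotation argument in Lemma 4 appears in [21]. Extracting matrix multiplication from Taylor coefficients and limits follows [20], [8] and [2]. Counting the stored numbers that an update reads is a method of dynamic algebraic complexity [14]. The main new step in the lower bound is Lemma 3. It shows that a cheap update can examine new rows of $L^{-1}$ only along directions for which a matrix multiplication has already been paid.

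## 2 Incremental algorithms for approximating extremal eigenvalues

An *incremental algorithm* knows $n$ and works in $n$ steps. At step $k$ it receives row $k$ of $L$, performs some operations, and outputs one of the numbers available to it as $\kappa_k$. The operations are $+,-,\times,/,\sqrt{\ }$ and branching on the sign of a number. Operands are entries received so far, earlier results, real constants, and random real numbers drawn in advance independently of $L$.

Formally, the algorithm is a finite computation tree, which may depend arbitrarily on $n$. It never divides by zero or takes the root of a negative number. Its *cost* is the largest total number of operations in all $n$ steps. It *has factor $\alpha$* if, for every $L$ and every $k$, (1) holds with probability at least $3/4$.

We say that $\xi$ approximates $\lambda$ *within the factor* $\alpha$ if $\xi\le\lambda\le\alpha\xi$. Norms of matrices are spectral norms. We use two known facts.

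**(F1)** After $l$ Lanczos steps with a random start, the largest eigenvalue of a positive semidefinite matrix of order $N$ has relative error greater than $\varepsilon$ with probability at most $1.648\sqrt N e^{-(2l-1)\sqrt\varepsilon}$; see [15, Theorem 4.2]. The Ritz value can be located by bisection. Thus, for fixed $\varepsilon$ and $N=n^{O(1)}$, we get the factor $1+\varepsilon$ from $O(\ln n)$ matrix-vector products, with failure probability at most $n^{-3}$.

**(F2)** The norm of an $s\times d$ standard Gaussian matrix exceeds $\sqrt d+\sqrt s+u$ with probability at most $e^{-u^2/2}$. For $s\le d$, its smallest singular value is below $\sqrt d-\sqrt s-u$ with at most the same probability; see [9].

Let $B$ denote either $L$ or $S=L^{-1}$. For a set $J$ of indices, let $B_J$ consist of the rows of $B$ in $J$, and put $M_J=B_J^TB_J$. Then $\|M_{[1,k]}\|$ equals $\lambda_{\max}(A_k)$ if $B=L$, and $1/\lambda_{\min}(A_k)$ if $B=S$. In both cases, at step $k$ we can multiply a vector by $B_{[1,k]}$ or its transpose in $O(n^2)$ operations. Given the first $k-1$ entries of $Bx$, we get the next one in $O(n)$ operations.

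Both of our algorithms use the following partition. For an integer $K\ge2$ put

$$\rho=\lceil n^{1/K}\rceil,\qquad s_j=\rho^{K-j},\qquad k_0=0,\qquad k_j=s_j\lfloor k/s_j\rfloor\quad(1\le j\le K).$$

The *pieces* $J_j=(k_{j-1},k_j]$ partition $[1,k]$. The piece $J_j$ has at most $s_{j-1}$ elements and changes only when $s_j$ divides $k$.

**Theorem 1** *Fix an integer $K\ge2$ and $\varepsilon\in(0,1)$. There is an incremental algorithm of cost $O(n^{3-1/K}\ln n)$, using only ordinary matrix multiplication, with the following property. For every $L$, with probability $1-O(n^{-2})$, it approximates $\lambda_{\max}(A_k)$ and $1/\lambda_{\min}(A_k)$ for all $k$ within the factor $(1+\varepsilon)K/(K-1)$.*

**Proof:** Write $M=M_{[1,k]}$. Since $\sum_j(M-M_{J_j})=(K-1)M$,

$$\max_j\|M-M_{J_j}\|\le\|M\|\le\frac K{K-1}\max_j\|M-M_{J_j}\|.$$

Fix $j$, and put $I=[1,k_{j-1}]$ and $J=(k_j,k]$. After rescaling $\varepsilon$, it suffices to approximate $\lambda=\|M_I+M_J\|$ within the factor $(1+\varepsilon)^6$. Omitting a piece helps because $I$ changes only once in $s_{j-1}$ steps, while $|J|<s_j=s_{j-1}/\rho$.

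At the beginning, and whenever $I$ changes, draw an $n\times d$ matrix $\Omega$ with independent $N(0,1/d)$ entries. Here $d=\lceil C(s_j+\ln n)\rceil$, with $C=C(\varepsilon)$ large.

If $I$ is nonempty, use (F1) to find $\xi$ with $\xi\le\|M_I\|\le(1+\varepsilon)\xi$. Form the grid $\sigma=(1+\varepsilon)^i\xi$, $i=2,3,\dots$, ending with the first point that is at least $\xi/\varepsilon$. For each grid point take a Taylor polynomial $p_\sigma$ of $(\sigma-x)^{-1/2}$ such that

$$(1+\varepsilon)^{-1}\le p_\sigma(x)^2(\sigma-x)\le1\qquad\text{for }0\le x\le(1+\varepsilon)\xi .$$

The size of the grid and the degrees depend only on $\varepsilon$. If $I$ is empty, put $\xi=0$ and use no grid.

Compute the available rows of $B\Omega$ and of each $Bp_\sigma(M_I)\Omega$, and extend them at every step. At every step apply (F1) to their rows in $J$, and divide the estimated squared norms by $1+\varepsilon$. By (F2), multiplication by $\Omega$ changes the squared norm of a fixed matrix of rank less than $s_j$ by a factor between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$, except with probability $n^{-3}$. So we obtain numbers $u$ and $u_\sigma$ that approximate

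$$\|M_J\|\qquad\text{and}\qquad\|B_J(\sigma-M_I)^{-1/2}\|^2$$

within the factor $(1+\varepsilon)^4$. Let $\hat\lambda$ be the largest of $\xi$, $u$, and the grid points $\sigma$ with $u_\sigma>1$.

If $u_\sigma>1$, then $M_J\not\preceq\sigma-M_I$, so $\lambda>\sigma$. Hence $\hat\lambda\le\lambda$. If $\hat\lambda\ge\xi/\varepsilon$, then

$$\lambda\le(1+\varepsilon)\xi+(1+\varepsilon)^4u\le(1+\varepsilon)^6\hat\lambda.$$

Otherwise let $\sigma$ be the smallest grid point above $\hat\lambda$. Then $\sigma\le(1+\varepsilon)^2\hat\lambda$ and $u_\sigma\le1$. Thus $M_J\preceq(1+\varepsilon)^4(\sigma-M_I)$, and again $\lambda\le(1+\varepsilon)^6\hat\lambda$.

There are $O(n/s_{j-1})$ initializations, each of cost $O(n^2d)$. Every step costs $O(nd\ln n)$ in addition, and $d=O(n^{1-1/K})$. The total is $O(n^{3-1/K}\ln n)$. There are $O(n)$ failure events, each of probability at most $n^{-3}$. $\square$

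The product of the two estimates approximates $\operatorname{cond}A_k$. With $K=2$ we get any fixed $\alpha>4$ at an average cost of $O(n^{3/2}\ln n)$ per row. Any fixed $\alpha>1$ is reached by taking $K>\sqrt\alpha/(\sqrt\alpha-1)$.

## 3 Bounds dependent on the cost of matrix multiplication

For $0\le\mu\le1$, let $\omega(\mu)$ be the infimum of the numbers $w$ such that an $N\times N$ matrix can be multiplied by an $N\times\lceil N^\mu\rceil$ matrix in $O(N^w)$ operations. This function is continuous, nondecreasing and convex, with $\omega(0)=2$ and $\omega(1)=\omega$; see [18].

We first note that a sketch with fewer columns than the rank still gives a rough estimate.

**Lemma 1** *Let $M$ be an $n\times n$ positive semidefinite matrix of rank at most $s$. Let $\Omega_1,\Omega_2$ be independent $n\times d$ standard Gaussian matrices. With probability at least $1-4e^{-d/4}$,*

$$\tfrac14\|M\|\le d^{-1}\|\Omega_1^TM\Omega_2\|\le3\big(2+\sqrt{s/d}\big)\|M\|.$$

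**Proof:** For a fixed matrix $N$ of rank at most $s$,

$$\tfrac12\sqrt d\,\|N\|\le\|N\Omega_i\|\le(\sqrt s+2\sqrt d)\|N\|$$

except with probability $2e^{-d/4}$. The right inequality is (F2). The left one follows by testing with a leading singular vector, since $\Pr\{\chi_d^2\le d/4\}\le e^{-d/4}$. Apply this first to $M$, and then, conditionally on $\Omega_2$, to $\Omega_2^TM$, whose rank is at most $d$. $\square$

**Theorem 2** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Fix $\mu\in[0,1]$. For every $\beta=\beta(n)\ge1$ there is an incremental algorithm of cost*

$$O\big(n^{\eta}(n^{\omega(\mu)}+n^{3-\mu}/\beta^2)\big)$$

*that, for every $L$, satisfies (1) with $\alpha=C_\eta\beta$ for all $k$, with probability $1-O(n^{-2})$.*

**Proof:** Take $K=\lceil2/\eta\rceil$. The number $\max_j\|M_{J_j}\|$ approximates $\|M_{[1,k]}\|$ within the factor $K$. Fix $j$, and write $J=J_j$ and $s=s_{j-1}$. We need at most $n/s_j=n\rho/s$ estimates of $\|M_J\|$.

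For $B=L$, (F1) gives the factor 2 at cost $O(ns\ln n)$ per estimate, and $O(n^2\rho\ln n)$ in total.

For $B=S$, put $g=\lceil n^{1-\mu}/\beta^2\rceil$ and $h=gs$. We obtain the factor $O(\beta)$ at cost $O(nh\ln^2n)$ per estimate. If $h\ge n$, this follows directly from (F1).

Suppose $h<n$, and take $d=\lceil h^\mu\rceil\lceil12\ln n\rceil$. Then $s/d\le h^{1-\mu}/g\le\beta^2$. By Lemma 1 it suffices to approximate the norm of

$$G=(S_J\Omega_1)^T(S_J\Omega_2)$$

within a constant factor. We use the same $\Omega_1,\Omega_2$ throughout, and compute and store the rows of $S\Omega_i$ in batches of $h$.

At step $k$, let $I$ be the set of stored rows and $R=[1,k]\setminus I$, so that $|R|<h$. Block forward substitution gives

$$S_R\Omega_i=L_{RR}^{-1}\big((\Omega_i)_R-L_{RI}\,S_I\Omega_i\big). \tag{2}$$

Using (2) without forming its left side, we multiply a vector by $S_J\Omega_i$ or its transpose in $O(n(h+d))$ operations. Applying (F1) to $G^TG$ therefore costs $O(nh\ln^2n)$, as claimed. All estimates together cost $O(n^2g\rho\ln^2n)$, which is within the stated bound.

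It remains to pay for evaluating (2) whenever a batch is complete. Put $w=\omega(\mu)+\eta/2$. The product with $L_{RI}$ splits into $O(n/h)$ products of an $h\times h$ by an $h\times d$ matrix, each of cost $O(h^w\ln n)$. We apply $L_{RR}^{-1}$ by recursive halving. At block size $h'$ this costs

$$O\big((h/h')^{1+\mu}\,h'^{\,w}\ln n\big)=O(h^w\ln n),$$

because $w\ge2\ge1+\mu$. Thus all batches cost $O((n/h)^2h^w\ln^2n)=O(n^w\ln^2n)$.

A union bound over the $O(n)$ estimates completes the proof. $\square$

## 4 Lower bounds for arbitrary algorithms

The *rank* of a real trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. Its *border rank* is the least $R$ such that it is a limit of forms of rank at most $R$. Let $\underline R(m,r)$ be the border rank of

$$\operatorname{tr}(\Gamma^Tyz'),\qquad y\in\mathbb R^{m\times m},\quad\Gamma,z'\in\mathbb R^{m\times r}.$$

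It is nondecreasing in $r$. Bini's theorem in its rectangular form, see [4], [18] and [7, Chapters 15 and 20], gives

$$\underline R(m,r)\ge m^{\omega(\ln r/\ln m)}\qquad(m\ge2,\ 1\le r\le m). \tag{3}$$

**Theorem 3** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $m=\lfloor n/4\rfloor$. Let an incremental algorithm have factor $\alpha\ge1$ and cost $T$.*

*(a) We have $T\ge cn^2$ and, for every integer $r\in[1,m]$,*

$$T\ge c\,\min\left\{\frac{n^3}{\alpha^2r},\ \frac{\underline R(m,r)}{\ln n}\right\}.$$

*(b) If $\alpha=1+\varepsilon$ with $\varepsilon>0$, then $T\ge c\min\{n^2/\varepsilon^2,\ n^3\}$.*

We first describe the hard matrices and prove three lemmas. Only the first $4m$ rows matter, so assume $n=4m$. For $m\times m$ matrices $P=(X,Y,Z,U,V)$ and $E$, and for $\tau>0$, let

$$L(P,E,\tau)=\begin{pmatrix}\tau^2I&0&0&0\\-Z&I&0&0\\-V&-Y&I&0\\-W&-U&-X&\tau^2I\end{pmatrix},\qquad W=\tau E-X(YZ+V)-UZ .$$

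The lower left block of the inverse is

$$\tau^{-4}\big(W+X(YZ+V)+UZ\big)=\tau^{-3}E.$$

All its other blocks are $O(\tau^{-2})$ as $\tau\to0$.

Fix an integer $1\le b\le m/4$ and put $q=\lfloor m/b\rfloor$. From the last $m$ rows of $L$ form $q$ consecutive *groups* of $b$ rows, ignoring any rows left at the end. Let $E_j$ and $X_j$ be the rows of $E$ and $X$ in group $j$, and let $E_{\le j}$ consist of $E_1,\dots,E_j$. For $k=3m+jb$,

$$\lim_{\tau\to0}\tau^6\operatorname{cond}A_k=\nu_k^2\,\|E_{\le j}\|^2, \tag{4}$$

where $\nu_k=\lim\|L_k\|\ge1$ depends only on $P$.

For Lemmas 2 and 3, fix the algorithm's random numbers and an index $j$, and follow the computation up to the end of group $j$. Its parameters are $p=(\zeta,E_j)$, where $\zeta=(P,E_1,\dots,E_{j-1})$.

Call a number in the computation *regular* on an open set $\mathcal C$ of parameters if, near $\mathcal C\times\{0\}$ and for $\tau>0$, it either vanishes identically or equals

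$$\tau^\gamma F(p,\tau^{1/N}). \tag{5}$$

Here $\gamma$ is rational, $N$ is a positive integer, $F$ is real analytic near $\mathcal C\times\{0\}$, and the *leading coefficient* $\varphi(p)=F(p,0)$ has no zero in $\mathcal C$.

**Lemma 2** *After each operation, almost all parameters lie in countably many disjoint connected open sets, called cells, with the following property. For each cell $\mathcal C$, the algorithm has followed a single path near $\mathcal C\times\{0\}$, and all its numbers are regular on $\mathcal C$. An operation either leaves a cell $\mathcal C$ unchanged or replaces it by the components of $\mathcal C\cap\{\varphi\ne0\}$, where the new leading coefficient $\varphi$ is analytic on all of $\mathcal C$.*

**Proof:** We use induction. Products, admissible quotients and admissible square roots of regular numbers are regular. For small $\tau$, a regular number has the same sign throughout a connected cell, so a test has a single outcome there.

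An input, a sum or a difference has the form $\tau^\gamma G(p,\tau^{1/N})$ with $G$ analytic. Expand $G$ in its last argument. If all coefficients vanish identically on the cell, the number is zero. Otherwise let $\varphi$ be the first coefficient that does not. Its zero set has measure zero, and the number is regular off this set. $\square$

Call a number *old* if it was available before group $j$. Old numbers do not depend on $E_j$. Neither do the leading coefficients of the entries received in group $j$.

Now fix $\zeta$ as well. A *slice* is a component of $\{E_j:(\zeta,E_j)\in\mathcal C\}$, where $\mathcal C$ is a cell. For almost every $\zeta$, the slices cover almost all $E_j$ after each operation, and the initial slice is $D_0=\mathbb R^{b\times m}$.

The operations in group $j$ lead to slices $D_0\supset D_1\supset\cdots$. Let $\varphi_i$ be the leading coefficient of the result of the $i$-th of these operations, as an analytic function of $E_j\in D_{i-1}$. For a test or a zero result put $\varphi_i=1$. Its gradient $\nabla\varphi_i$ is a $b\times m$ matrix. Define subspaces of $\mathbb R^m$ by $\mathcal V_0=\{0\}$ and

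$$\mathcal V_i=\mathcal V_{i-1}+\operatorname{span}\{\text{rows of }\nabla\varphi_i(E_j):E_j\in D_{i-1}\}.$$

**Lemma 3** *If $i\le t\le m^2/8$, then $r=\dim\mathcal V_i$ satisfies*

$$\underline R(m,r)\le2T(1+2\log_2m)\qquad\text{and}\qquad r\le4t/m. \tag{6}$$

**Proof:** *Step 1: a substitution.* Let $y,z\in\mathbb R^{m\times m}$ and $x\in\mathbb R^{b\times m}$. Let $\bar x$ be the $m\times m$ matrix that has $x$ in the rows of group $j$ and zeros elsewhere. Substitute

$$\begin{aligned}&X\to X+\bar x,\qquad Y\to Y+y,\qquad Z\to Z+z,\qquad U\to U-Xy,\\&V\to V-yZ-Yz,\qquad W\to W-\bar x(YZ+V)+XyZ-Uz.\end{aligned}$$

Every entry of $L$ becomes an affine function of $(x,y,z)$. The matrix $YZ+V$ increases by $yz$, and so $W+X(YZ+V)+UZ$ increases by exactly $\bar xyz$. Thus we stay in the same family: $P$ changes by a linear function of $(x,y,z)$, $E_j$ becomes $E_j+xyz/\tau$, and the other rows of $E$ are unchanged. The rows of $L$ before group $j$ do not depend on $x$. If $X_jy=0$, the rows in group $j$ do not depend on $y$.

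Fix $E_j\in D_i$ and a small $\tau>0$. Treat the numbers that vanish identically as the constant zero. Every remaining operation is analytic at its operands, so every number $f$ is analytic in $(x,y,z)$ near zero. Subscripts will denote mixed directional derivatives at zero. For example, $f_{yz}$ is a bilinear form in $(y,z)$. From (5) and the chain rule,

$$\lim_{\tau\to0}\tau^{1-\gamma}f_{xyz}=\langle\nabla\varphi(E_j),\,xyz\rangle, \tag{7}$$

where $\langle G,H\rangle=\operatorname{tr}(G^TH)$. Indeed, the only other term in $f_{xyz}$ is $\tau^\gamma$ times a third derivative of $F$ with respect to $P$.

*Step 2: the old numbers.* Inputs and constants have $f_{yz}=0$. If an operation produces $f$ from operands $f'$ and $f''$, then $f_{yz}$ is a linear combination of $f'_{yz}$ and $f''_{yz}$, plus $\ell'(y)f'_z+\ell''(y)f''_z$ for some linear forms $\ell',\ell''$. Hence the forms $f_{yz}$ of all old numbers lie in the span of at most $2T$ products of a linear form in $y$ and a linear form in $z$. These products do not depend on $E_j$.

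The first $i$ operations of group $j$ use at most $2t$ old operands $\pi_1,\pi_2,\dots$. Put

$$\mathcal K_\tau=\{y:\ X_jy=0\ \text{ and }\ (\pi_l)_y=0\text{ for all }l\}.$$

This space is the same for all $E_j\in D_i$. Its codimension is at most $bm+2t\le m^2/2$.

*Step 3: the new numbers.* The result $f$ of any of these operations is an analytic function $H$ of the $\pi_l$ and of the entries in group $j$. Let $y\in\mathcal K_\tau$. Those entries do not depend on $y$, so

$$\partial_yf=\sum_l\frac{\partial H}{\partial\pi_l}\,\partial_y\pi_l.$$

Each $\partial_y\pi_l$ is independent of $x$ and vanishes at the origin. Differentiating in the directions $x$ and $z$ gives

$$f_{xyz}=\sum_l\Big(\frac{\partial H}{\partial\pi_l}\Big)_x(\pi_l)_{yz}\qquad(y\in\mathcal K_\tau). \tag{8}$$

*Step 4: passing to the limit.* By analyticity, $\mathcal V_i$ is already spanned by rows of the gradients at points of the open set $D_i$. Choose a basis $v_1,\dots,v_r$ of such rows. If $v_l^T$ is row $h$ of $\nabla\varphi(E_j)$, then for $x=e_hg_l^T$ the right side of (7) equals $g_l^Tyzv_l$.

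Add the $r$ corresponding forms $\tau^{1-\gamma}f_{xyz}$, each taken at its own point $E_j$. With $\Gamma=(g_1,\dots,g_r)$, we obtain trilinear forms

$$\Phi_\tau(\Gamma,y,z)\longrightarrow\sum_{l=1}^rg_l^Tyzv_l\qquad(\tau\to0).$$

Restrict $y$ to $\mathcal K_\tau$. By (8), all the bilinear forms $\Phi_\tau(\Gamma,\cdot,\cdot)$ then lie in the span of the at most $2t$ forms $(\pi_l)_{yz}$. By Step 2, the restricted $\Phi_\tau$ has rank at most $2T$.

Choose a sequence $\tau\to0$ along which the orthogonal projectors onto $\mathcal K_\tau$ converge. The limit projects onto a space $\mathcal K$ of dimension at least $m^2/2$. The linear map $z\mapsto z'=(zv_1,\dots,zv_r)$ is onto. Therefore the form

$$\operatorname{tr}(\Gamma^Tyz'),\qquad y\in\mathcal K, \tag{9}$$

has border rank at most $2T$. Moreover, as $\Gamma$ varies, the bilinear forms (9) span a space of dimension at most $2t$.

The columns of the matrices in $\mathcal K$ span a space of dimension at least $m/2$. So the bilinear forms (9) span a space of dimension at least $rm/2$. This proves $r\le4t/m$.

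*Step 5: removing the restriction.* For orthogonal $O_1,O_2$, replacing $\mathcal K$ by $\mathcal K'=O_1\mathcal KO_2$ does not change the border rank of (9). For independent uniformly distributed $O_1,O_2$, the mean of the projector onto $\mathcal K'$ is $(\dim\mathcal K/m^2)$ times the identity.

Hence, for any subspace $\mathcal N\subset\mathbb R^{m\times m}$, there is a $\mathcal K'$ whose projector, compressed to $\mathcal N$, has trace at least $\frac12\dim\mathcal N$. For this choice $\dim(\mathcal N\cap\mathcal K'^\perp)\le\frac12\dim\mathcal N$. Repeating the choice, we find at most $1+2\log_2m$ such spaces whose sum is $\mathbb R^{m\times m}$. Decompose $y$ linearly into components in these spaces and add the corresponding forms. This proves the first inequality in (6). $\square$

The next lemma turns a cheap algorithm into a statistical test that sees only a few columns. Call a random $b\times m$ matrix *invariant* if it has a density and its law is unchanged by right multiplication by any orthogonal matrix.

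**Lemma 4** *Suppose $t=20T/q\le m^2/8$, and let $r_*$ be the largest integer in $[0,m]$ that satisfies (6). Let $E_1,\dots,E_q$ be independent invariant matrices. Suppose that for each $j$ there are a number $\theta_j$ and an invariant matrix $E_j'$ such that*

$$\Pr\{\|E_{\le j}\|^2\le\theta_j\}\ge0.95,\qquad\Pr\{\|E_j'\|^2>\alpha\theta_j\}\ge0.95 .$$

*Then, for some $j$, the laws of the first $r_*$ columns of $E_j$ and of $E_j'$ are at total variation distance greater than $1/3$.*

**Proof:** Let $P$ be standard Gaussian and independent of everything else. By Lemma 2, almost surely the number of operations in group $j$ has a constant value $t_j$ for all small $\tau$. Since $\sum t_j\le T$, Markov's inequality gives an index $j$ with $\Pr\{t_j>t\}\le0.05$. Fix it and put $k=3m+jb$.

In a second experiment, replace $E_j$ by an independent copy of $E_j'$. In both experiments,

$$\Lambda=\lim_{\tau\to0}\tau^6\kappa_k/\nu_k^2$$

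exists almost surely in $[-\infty,\infty]$. For each $\tau=1,\frac12,\frac13,\dots$, the inequalities (1) hold with probability at least $3/4$. Hence with probability at least $3/4$ they hold for infinitely many of these $\tau$. By (4), we then have $\Lambda\le\|E_{\le j}\|^2\le\alpha\Lambda$.

Consider the event

$$\mathcal E=\{t_j\le t\ \text{ and }\ \Lambda\le\theta_j\}.$$

Its probability is at least $0.65$ in the first experiment and at most $0.30$ in the second.

Now fix the algorithm's random numbers and $\zeta$, outside a null set. Their joint law is the same in both experiments. We claim that $\mathcal E$ can be decided from at most $r_*$ adaptively chosen products $E_jv$.

We show by induction that $D_i+H=D_i$ whenever $H\mathcal V_i=0$. This is clear for $i=0$. If $E_j\in D_i$ and $H\mathcal V_i=0$, the line $E_j+sH$ lies in $D_{i-1}$ by induction. The function $\varphi_i$ is constant on this line, because the rows of its gradient lie in $\mathcal V_i$. So the line stays in one component of $D_{i-1}\cap\{\varphi_i\ne0\}$, namely $D_i$.

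It follows that $D_{i-1}$ and the restriction of $E_j$ to $\mathcal V_i$ determine both $\varphi_i(E_j)$ and $D_i$. The space $\mathcal V_i$ is itself determined by $D_{i-1}$. We can therefore follow the computation by extending an orthonormal basis of $\mathcal V_{i-1}$ to one of $\mathcal V_i$ and asking for the products of $E_j$ with the new vectors. We stop when the group ends or its number of operations is about to exceed $t$. If the group ends, the exponent and leading coefficient of $\kappa_k$ give $\Lambda$. By Lemma 3 we ask for at most $r_*$ products, which proves the claim. We add queries so that there are exactly $r_*$ orthonormal ones.

For an invariant matrix, the answers have the law of its first $r_*$ columns. Indeed, conditionally on its first $l$ columns, the remaining columns are invariant under orthogonal transformations. So we may rotate them, depending on the first $l$, to make the next query a coordinate vector, and the law does not change. Induction on $l$ proves the assertion.

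Thus the conditional probabilities of $\mathcal E$ in the two experiments differ by at most the total variation distance in the statement. Averaging shows that this distance is at least $0.35$. $\square$

**Proof of Theorem 3:** Compare $L=I$ with the matrix obtained by making one entry below the diagonal so large that $\operatorname{cond}A_n>\alpha$. No value of $\kappa_n$ is correct for both. So on input $I$ the algorithm must use that entry, as an operand or as $\kappa_n$, with probability at least $1/2$. Hence $2T+1\ge n(n-1)/4$, and $T\ge cn^2$.

(a) Put $b=\lceil10^6\alpha^2r\rceil$. If $b>m/4$, the assertion follows from the quadratic bound. If $b\le m/4$ and $20T/q>m^2/8$, then $T>qm^2/160$, which again suffices. So we may apply Lemma 4.

Let the $E_j$ be standard Gaussian, and let $\theta_j=9m$. By (F2), $\|E_{\le j}\|^2\le\theta_j$ with probability at least $1-e^{-m/2}$. Let

$$E_j'=G+\sigma gv^T,\qquad\sigma^2=18\alpha m/b,$$

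where $G\in\mathbb R^{b\times m}$ and $g\in\mathbb R^b$ are standard Gaussian, $v$ is uniform on the unit sphere of $\mathbb R^m$, and all three are independent. The number $\|E_j'v\|^2$ has the law of $(1+\sigma^2)\chi_b^2$. It exceeds $9\alpha m$ whenever $\chi_b^2\ge b/2$, which has probability greater than $0.95$.

Let $v'$ consist of the first $r$ coordinates of $v$, and put $s=\sigma^2\|v'\|^2$. By Markov's inequality, $s\le180\alpha r/b$ with probability at least $0.9$. Condition on such a value of $s$. Then $bs^2/r\le0.0324$, and in particular $s^2\le1/2$.

The direction $u=v'/\|v'\|$ is uniform. Given $u$, the first $r$ columns of $E_j'$ have $b$ independent rows with law $N(0,I+suu^T)$. By a Gaussian integral, the second moment of their likelihood ratio with respect to the standard Gaussian law is

$$\mathbb E\big(1-s^2(u^Tu')^2\big)^{-b/2}\le\mathbb E\,e^{bs^2(u^Tu')^2}\le(1-2bs^2/r)^{-1/2}<1.04 .$$

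Here $u'$ is an independent copy of $u$, and we used that the even moments of $u^Tu'$ are at most those of $N(0,1/r)$. The conditional total variation distance is thus at most $\frac12\sqrt{0.04}=0.1$, and the unconditional one is at most $0.2$.

Lemma 4 now forces $r_*>r$. By (6), $\underline R(m,r)\le2T(1+2\log_2m)$, which proves (a).

(b) For $\varepsilon>1/100$ use the quadratic bound. Since the guarantee remains valid when $\varepsilon$ is increased, we may assume $m^{-1/2}\le\varepsilon\le1/100$. Take $b=1$, so that $q=m$ and $t=20T/m$. If $t>m^2/8$, then $T>m^3/160$ and we are done.

Otherwise put $\sigma_j^2=(100m)^j$ and

$$E_j\sim N(0,\sigma_j^2I),\qquad E_j'\sim N\big(0,(1+25\varepsilon)\sigma_j^2I\big),\qquad\theta_j=(1+10\varepsilon)m\sigma_j^2.$$

By Markov's inequality, $\sum_{i<j}\|E_i\|^2\le\sigma_j^2$ with probability at least $0.98$. By Chebyshev's inequality, $|\chi_m^2-m|\le9\sqrt m\le9\varepsilon m$ with probability at least $0.975$. Since $\varepsilon m\ge1$ and

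$$(1+25\varepsilon)(1-9\varepsilon)>(1+\varepsilon)(1+10\varepsilon),$$

the assumptions of Lemma 4 hold.

The relative entropy of one coordinate of $E_j'$ with respect to one coordinate of $E_j$ is at most $(25\varepsilon)^2/4$. By Pinsker's inequality, the total variation distance for $r_*$ coordinates is at most $9\varepsilon\sqrt{r_*}$. Hence

$$\frac1{729\,\varepsilon^2}<r_*\le\frac{4t}m=\frac{80T}{m^2},$$

which proves (b). $\square$

Part (b) does not depend on the value of $\omega$. For relative error $n^{-1/2}$ it shows that at least order $n^3$ operations are necessary, however fast matrices can be multiplied.

## 5 The complexity of estimating the condition number

Let $\operatorname{comp}(n,\alpha)$ be the minimal cost of an incremental algorithm with factor $\alpha$. For $0\le a\le1/2$, the function $\omega(\mu)+\mu+2a-3$ is continuous and strictly increasing in $\mu$. It is nonpositive at $0$ and nonnegative at $1$, so it has a unique zero $\mu_a$. Put

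$$e(a)=\omega(\mu_a)=3-\mu_a-2a .$$

**Theorem 4** *Let $\alpha=\alpha(n)\ge1$ satisfy $\ln\alpha/\ln n\to a\in[0,1/2]$. Then*

$$\operatorname{comp}(n,\alpha)\ge n^{e(a)-o(1)}.$$

*If also $\alpha\to\infty$, however slowly, then*

$$\operatorname{comp}(n,\alpha)=n^{e(a)+o(1)}.$$

*Moreover, for every $\eta>0$ there is a constant factor $\alpha$ with $\operatorname{comp}(n,\alpha)=O(n^{e(0)+\eta})$.*

**Proof:** For the lower bound apply Theorem 3(a) and (3) with $r=\lceil m^{\mu_a}\rceil$. For the upper bound apply Theorem 2 with $\mu=\mu_a$ and $\beta=\alpha/C_\eta$, which is at least 1 for large $n$, and let $\eta$ tend to zero. For the last statement take $\mu=\mu_0$ and $\beta=1$. $\square$

We now locate the exponent. If $\omega=2$, then $e(a)=2$ for all $a$. If $\omega>2$, then $\mu_0<1$, so $e(0)=3-\mu_0>2$. Convexity gives $\omega(\mu)\le2+\mu(\omega-2)$, and hence $\mu_0\ge1/(\omega-1)$. Therefore

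$$2<e(0)\le3-\frac1{\omega-1}<\omega\qquad\text{if }\omega>2 .$$

The bound $\omega<2.372$ of [22] yields $e(0)<2.272$. The bound $\omega\le9/4$ of the recent preprint [19] yields $e(0)\le11/5$.

Theorem 4 also tells us what can be guaranteed at essentially the price of Bischof's estimator. Let $\mu^*=\max\{\mu:\omega(\mu)=2\}$ be the dual exponent of matrix multiplication.

**Corollary 1** *For $0<a\le1/2$, the factor $n^a$ can be guaranteed at an average cost of $n^{1+o(1)}$ per row if and only if $a\ge(1-\mu^*)/2$. Some factor $n^{o(1)}$ can be guaranteed at this cost if and only if $\omega=2$.*

**Proof:** We have $e(a)=2$ exactly when $\omega(1-2a)=2$. Apply Theorem 4. $\square$

Since $\mu^*>0.32$ by [22], the factor $n^{0.34}$ is attainable at this cost.

## 6 Final Remarks

**Remark 1**

For a fixed factor, such as the value $\alpha=10$ used in the tests of [16], we have not determined the exponent. Theorems 1 and 4 place it between $e(0)$ and $5/2$ for every fixed $\alpha>4$, and it tends to $e(0)$ as the constant grows. We do not know whether it depends on the constant, or whether the thresholds $K/(K-1)$ in Theorem 1 can be improved.

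**Remark 2**

The lower bounds let $\tau$ tend to zero. They say nothing about matrices with a prescribed bound on the condition number, or about bit complexity. Since $\nu_k$ does not depend on $E$, the same proofs apply to estimating $1/\lambda_{\min}(A_k)$ alone. In contrast, the proof of Theorem 2 follows $\lambda_{\max}(A_k)$ within a constant factor, depending on $\eta$, at cost $O(n^{2+\eta})$.

**Remark 3**

The upper bounds concern the total cost, and single steps may cost much more than the average. They cover a process that stops when the estimate becomes too large. They do not cover pivoting strategies that choose later rows from earlier estimates. We have not analyzed rounding errors or performed numerical tests.
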